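# Counting Unnamed Hypotheses: Undecidability Thresholds for the Logic of Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella axiomatize and decide a logic of evidence, given complete lists of the hypotheses and of the possible observations. We determine after how many observations decidability and axiomatizability are lost when the list of hypotheses is not given. If the possible observations are listed, the logic of one observation is decidable, while the logic of two rolls of a six-sided die is undecidable and has no recursive axiomatization. If neither list is given, the logic is decidable for two observations and undecidable for three. Both negative results hold for conjunctions of linear constraints on weights of evidence, with no mention of priors. For a coin tossed $r$ times, with $r$ fixed, quantifier-free satisfiability is polynomial-time equivalent to the existential theory of the reals with $\lfloor r/2\rfloor+1$ additional integer unknowns. For one toss, which is the original language, the problem is $\mathrm{NP}^{\mathrm{PP}}$-hard and in PSPACE.

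## 1 Introduction

Suppose that a coin is drawn from a box and tossed. One coin in the box, $F$, is fair, and another, $D$, has two heads. We know neither the number nor the biases of the remaining coins. We are told that heads would lend weight $1/4$ to the hypothesis that $F$ was drawn, and that tails would lend it weight $1/3$. Could this be true?

Here the weight that an observation lends to a hypothesis is its likelihood under that hypothesis, divided by the sum of its likelihoods under all hypotheses [Shafer 1982]. So the likelihoods of heads add up to $2$, and those of tails add up to $3/2$. Each coin contributes exactly $1$ to the grand total. The box must therefore hold three and a half coins, and what we were told is false. Had it been possible for a coin to land on its edge, there would have been no contradiction. Weights of evidence can thus count hypotheses that nobody has mentioned, and their ability to do so depends on what we know about the possible observations.

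Halpern and Pucella [2003] (HP from now on) give a logic in which such statements can be made, with a complete axiomatization and a decision procedure. They point out that validity depends on the sets of hypotheses and observations, and so they make both sets part of the input. They also propose extending the logic to sequences of observations. The journal version [Halpern and Pucella 2006] improves on this in two directions. It decides the one-observation logic when neither set is given, and it axiomatizes the logic of sequences when both are. Doder et al. [2010] give a decidable temporal logic of evidence.

We show that these two improvements cannot be combined, and find the exact point of failure. We also treat the situation of the example, where we know the outcomes of our experiment but not all the hypotheses. If $r$ is the number of observations made, the status of satisfiability is as follows.

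| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| hypotheses listed | decidable | decidable | decidable |
| nothing listed | decidable | **decidable** | **undecidable** |
| only observations listed | **decidable** | **undecidable** | **undecidable** |

The entries in bold are the subject of this paper. The positive entries hold for the full language, with quantifiers over the reals. The negative ones hold for conjunctions of linear constraints on weights. In the last row they hold for every fixed list of at least six observations.

For a coin we obtain a finer result. One toss is worth exactly one integer unknown, two or three tosses are worth two, four or five are worth three, and so on. Even the first of these integers is costly. It makes HP's linear fragment $\mathrm{NP}^{\mathrm{PP}}$-hard, and it lets a short formula require doubly exponentially many hypotheses.

The proofs rest on a correspondence between formulas and conditions on power sums of likelihoods. The closest earlier work on the algebraic side is that of Acevedo, Blekherman, Debus, and Riener [2023]. Building on Hatami and Norine [2011], they show that inequalities between power sums in arbitrarily many variables are undecidable; see also Debus and Schabert [2026]. Their result uses three power sums in each of nine groups of nonnegative variables, and the algebraic core of our Theorem 4.2 is a form of it. What we add is the correspondence with the logic in both directions, undecidability already in degree two for probability vectors, decidability in degree two for arbitrary nonnegative vectors, and the exact equivalence for a coin. Other borrowed ideas are credited where they are used.

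Section 2 reviews the logic, and Section 3 sets up the correspondence. Section 4 contains the undecidability results, and Section 5 the decision procedures and the analysis of the coin. The longer proofs are in the appendix.

## 2 Evidence and unnamed hypotheses

Let $\Phi_h$ and $\Phi_o$ be finite sets of hypotheses and observations. An *evidence space* $\mathcal E$ assigns to each $h\in\Phi_h$ a probability measure $\mu_h$ on $\Phi_o$, such that every observation has positive probability under some hypothesis. For a sequence $\sigma=\langle o^1,\dots,o^s\rangle$, put $\mu_h(\sigma)=\mu_h(o^1)\cdots\mu_h(o^s)$. Thus, as in [Halpern and Pucella 2006], successive observations are independent given the hypothesis.

Fix $r\ge1$. A *world* consists of an evidence space, a prior $\pi$ on $\Phi_h$, a true hypothesis, and a sequence $\tau$ of $r$ observations actually made. Write $\tau_t$ for the first $t$ of them. A *hypothesis formula* $\rho$ is a Boolean combination of hypotheses, and denotes a set $[\![\rho]\!]\subseteq\Phi_h$. The *basic terms* and their values are

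$$
\mathrm{we}(\sigma,\rho)=\frac{\sum_{h\in[\![\rho]\!]}\mu_h(\sigma)}{\sum_{h\in\Phi_h}\mu_h(\sigma)},
\qquad
\Pr\nolimits^t(\rho)=\frac{\sum_{h\in[\![\rho]\!]}\pi(h)\mu_h(\tau_t)}{\sum_{h\in\Phi_h}\pi(h)\mu_h(\tau_t)},
\tag{1}
$$

where $1\le|\sigma|\le r$ and $0\le t\le r$.

The language $\mathcal L_r$ has three kinds of atomic formulas: "$h$ is true", "the $t$th observation is $o$", and polynomial inequalities in basic terms and real variables. Coefficients are integers written in binary. We close off under Boolean connectives and quantification over the reals, and consider only closed formulas. Then $\mathcal L_1$ is HP's language with integer coefficients. In evaluating a formula, we consider only worlds where the denominators of its terms are nonzero.

A formula is *linear* if it has no variables and no products of basic terms. A *weight system* is a conjunction of linear equations and inequalities, strict or weak, among terms $\mathrm{we}(\sigma,\rho)$. Its truth depends only on the evidence space.

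A hypothesis is *named* in $\varphi$ if it occurs in $\varphi$, and *unnamed* otherwise. Given a finite set $O$ containing the observations in $\varphi$, we say that $\varphi$ is *$O$-satisfiable* if it is true at a world with $\Phi_o=O$, for some finite $\Phi_h$ containing the named hypotheses. It is *freely satisfiable* if it is $O$-satisfiable for some $O$. A formula is *$O$-valid* (or *freely valid*) if its negation is not satisfiable in the corresponding sense.

**Example 2.1:** The situation in the introduction is described by the weight system

$$
\mathrm{we}(T,D)=0\ \wedge\ 2\,\mathrm{we}(H,D)=1\ \wedge\ 4\,\mathrm{we}(H,F)=1\ \wedge\ 3\,\mathrm{we}(T,F)=1 .
$$

Over $\{H,T\}$, the first three conjuncts force $D$ to be double-headed and $F$ to be fair. So the system is not $\{H,T\}$-satisfiable. It is freely satisfiable: add two coins that land heads, tails, and on edge with probabilities $1/4$, $1/2$, and $1/4$. ∎

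## 3 Reasoning about moments

What can a formula say about the hypotheses that it does not name? Let $\mathbb R_+^O$ be the set of nonnegative vectors indexed by $O$, and let $\Delta_O$ be the subset of probability vectors. A *family* is a finite list $x_1,\dots,x_N$ of vectors in $\mathbb R_+^O$, possibly empty and possibly with repetitions. Its *moments* are

$$
m_\sigma=\sum_{j=1}^N x_j(o^1)\cdots x_j(o^s),\qquad \sigma=\langle o^1,\dots,o^s\rangle,\quad 1\le s\le r .
$$

These are sums, not averages. A *moment condition* is a first-order formula about the ordered field of reals whose free variables are among the $m_\sigma$. A family *meets* the condition if its moments satisfy it.

Linear formulas can impose any existential moment condition on the unnamed hypotheses.

**Lemma 3.1:** *Fix $r$. Given $O=\{o_1,\dots,o_k\}$ with $k\ge2$ and an existential moment condition $\psi$, we can compute in polynomial time a linear formula $\varphi\in\mathcal L_r$ such that, for every $N\ge0$:*

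*(a) $\varphi$ has a model with $\Phi_o=O$ and exactly $N$ unnamed hypotheses iff some family of $N$ vectors in $\Delta_O$ meets $\psi$;*

*(b) $\varphi$ has a model with $\Phi_o\supseteq O$ and exactly $N$ unnamed hypotheses iff some family of $N$ vectors in $\mathbb R_+^O$ meets $\psi$.*

*If $r\ge2$, $k\ge3$, and $\psi$ has the conjunct $m_{\langle o_1,o_2\rangle}=0$, then $\varphi$ can be taken to be a weight system.*

The proof uses auxiliary named hypotheses to store and multiply numbers. The difficulty is that these hypotheses enter the denominators in (1), and so disturb the weights that they are meant to record. For weight systems we resolve this by a fixed-point argument.

Conversely, formulas can be translated into moment conditions.

**Lemma 3.2:** *Fix $r$, and let $\varphi\in\mathcal L_r$.*

*(a) From $\varphi$ and $O$ we can compute in polynomial time a moment condition $\theta$ such that $\varphi$ is $O$-satisfiable iff some family in $\Delta_O$ meets $\theta$. A family of $N$ vectors yields a model with at most $N+r+2$ unnamed hypotheses.*

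*(b) From $\varphi$ we can compute in polynomial time a set $O$ and a moment condition $\theta$ such that $\varphi$ is freely satisfiable iff some family in $\mathbb R_+^O$ meets $\theta$.*

*In both cases, $\theta$ is existential if $\varphi$ is quantifier-free.*

If $Q$ is a polynomial of degree at most $r$, then for families in $\Delta_O$ the sum $\sum_jQ(x_j)$ is a fixed linear combination of moments, which we denote $\Lambda(Q)$. For the constant term we use $N=\sum_{o\in O}m_{\langle o\rangle}$. This identity is what a complete list of observations provides.

## 4 Limits on axiomatizing evidence

We use Matiyasevich's nine unknowns theorem [Jones 1982]: for every recursively enumerable (r.e.) set $W\subseteq\mathbb N$, there is an integer polynomial $P$ such that

$$
a\in W\quad\text{iff}\quad P(a,n_1,\dots,n_9)=0\text{ for some }n_1,\dots,n_9\in\mathbb N .
$$

Fix such a $P$ for an r.e.-complete set $W$. Once $\Phi_h$ and $\Phi_o$ are given, satisfiability is a first-order statement about the reals, and hence decidable [Tarski 1951]. So both of our satisfiability problems are r.e., and only hardness needs proof.

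**Theorem 4.1:** *For every fixed $O$ with $|O|\ge6$, the set of $O$-satisfiable weight systems of $\mathcal L_2$ is r.e.-complete.*

**Proof:** Let $O=\{1,\dots,k\}$. For a vector $p=(p_1,\dots,p_k)$, put

$$
Q(p)=(p_1+p_2+p_3-p_4-p_5-p_6)^2+\sum_{1\le i<j\le3}p_ip_j+\sum_{4\le i<j\le6}p_ip_j+\sum_{i>6}p_i .
$$

On $\Delta_O$, every summand is nonnegative. They all vanish exactly when $p$ puts probability $1/2$ on one face $i\in\{1,2,3\}$ and $1/2$ on one face $j\in\{4,5,6\}$. Thus a family in $\Delta_O$ has $\Lambda(Q)=0$ iff it consists of copies of these nine dice. The number of copies of die $(i,j)$ is then $4m_{\langle i,j\rangle}$, and any nine natural numbers can arise in this way. Hence some family in $\Delta_O$ meets

$$
\Lambda(Q)=0\ \wedge\ m_{\langle1,2\rangle}=0\ \wedge\ P\bigl(a,4m_{\langle1,4\rangle},4m_{\langle1,5\rangle},\dots,4m_{\langle3,6\rangle}\bigr)=0
$$

iff $a\in W$. Apply Lemma 3.1(a). ∎

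Quadratic forms of this kind, whose zeros on the simplex pick out the edges of a graph, are familiar from the work of Motzkin and Straus [1965].

If the observations are not listed, the likelihood vectors can be rescaled, and the argument fails. A third observation repairs it.

**Theorem 4.2:** *The set of freely satisfiable weight systems of $\mathcal L_3$ is r.e.-complete, even for systems that mention only nine observations.*

**Proof:** Let $O=\{1,\dots,9\}$, and consider the condition

$$
\bigwedge_{i=1}^9\bigl(m_{\langle i,i,i\rangle}-2m_{\langle i,i\rangle}+m_{\langle i\rangle}=0\bigr)\ \wedge\ m_{\langle1,2\rangle}=0\ \wedge\ P(a,m_{\langle1\rangle},\dots,m_{\langle9\rangle})=0 .
$$

The $i$th equation says that $\sum_jx_j(i)(x_j(i)-1)^2=0$. For a family in $\mathbb R_+^O$, this forces every $x_j(i)$ to be $0$ or $1$, so $m_{\langle i\rangle}\in\mathbb N$. Conversely, if $P(a,n_1,\dots,n_9)=0$ with $n_i\in\mathbb N$, then the family with $n_i$ copies of the $i$th unit vector meets the condition. Apply Lemma 3.1(b). ∎

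**Corollary 4.3:** *There is no sound and complete recursive axiomatization of the $O$-valid formulas of $\mathcal L_2$ when $|O|\ge6$, or of the freely valid formulas of $\mathcal L_3$. This holds even if completeness is required only for negations of weight systems. In neither setting is there a computable bound on the number of hypotheses needed to satisfy a satisfiable weight system.*

**Proof:** An axiomatization would make the unsatisfiable weight systems r.e. A computable bound would bound the size $N$ of the families in the two proofs above, so Tarski's procedure would decide $W$. ∎

## 5 Decision procedures

We now show that neither theorem of Section 4 holds with shorter sequences of observations. The following problems serve as a yardstick. An instance of $\mathrm{MI}_d$ (for "mixed integer") is a quantifier-free formula $\chi(n_1,\dots,n_d,y_1,\dots,y_l)$ in the language of ordered rings. The question is whether it has a solution with $n_i\in\mathbb N$ and $y_j\in\mathbb R$. The number $l$ of real unknowns is not restricted. Thus $\mathrm{MI}_0$ is the existential theory of the reals, which is in PSPACE [Canny 1988]. All reductions are polynomial-time many-one.

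We start with the case where nothing is listed. No bound on the size of a family is available, since $N\ge m_{\langle o\rangle}^2/m_{\langle o,o\rangle}$ and this ratio can be arbitrarily large. However, the vectors can be made to lie on a small number of rays.

**Lemma 5.1:** *A pair $(m,M)$ has the form $\bigl(\sum_jx_j,\ \sum_jx_jx_j^{\mathsf T}\bigr)$ for some family in $\mathbb R_+^k$ iff, with $L=2k^2+4k$,*

$$
m=\sum_{i=1}^La_iv_i,\qquad M=\sum_{i=1}^Lb_iv_iv_i^{\mathsf T}
$$

*for some $v_i\in\mathbb R_+^k$ and positive reals $a_i,b_i$ with $a_i^2\ge b_i$.*

No integers appear in this description.

**Theorem 5.2:** *Free satisfiability is decidable for $\mathcal L_2$. For quantifier-free formulas it reduces to $\mathrm{MI}_0$, and so is in PSPACE.*

**Proof:** Conjoin the condition $\theta$ of Lemma 3.2(b) with the description in Lemma 5.1, and quantify the moments existentially. This gives a sentence about the reals of polynomial size, which is existential if $\varphi$ is quantifier-free. ∎

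We turn to a coin, whose observations $H$ and $T$ are listed. Here we need to know how many different biases must occur repeatedly in a family with given moments.

**Lemma 5.3:** *For all $p_1,\dots,p_N\in[0,1]$ there are $q_1,\dots,q_N\in[0,1]$ with $\sum_jq_j^s=\sum_jp_j^s$ for $1\le s\le r$, such that all but at most $r$ of the $q_j$ lie in a set of at most $\lfloor r/2\rfloor+1$ values.*

This is a version for the interval of the multiplicity patterns found by Ursell [1959], Arnold, Givental, and Kostov (see [Acevedo et al. 2023]). It is also related to Timofte's [2003] half-degree principle. The appendix gives a short proof that needs no genericity assumption.

**Theorem 5.4:** *Fix $r\ge1$ and let $d=\lfloor r/2\rfloor+1$. The following problems reduce to one another:*

*(a) $\{H,T\}$-satisfiability for linear formulas of $\mathcal L_r$;*

*(b) $\{H,T\}$-satisfiability for quantifier-free formulas of $\mathcal L_r$;*

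*(c) $\mathrm{MI}_d$.*

**Proof:** Problem (a) is a special case of (b).

To reduce (b) to (c), let $\beta_\sigma(p)$ be the probability of $\sigma$ for a coin with bias $p$. This is a polynomial of degree at most $r$. By Lemma 5.3, the moment vectors of families in $\Delta_{\{H,T\}}$ are exactly those of the form

$$
m_\sigma=\sum_{i=1}^dn_i\beta_\sigma(a_i)+\sum_{j=1}^r\varepsilon_j\beta_\sigma(b_j),
$$

with $n_i\in\mathbb N$, $a_i,b_j\in[0,1]$, and $\varepsilon_j^2=\varepsilon_j$. Conjoining this with the condition of Lemma 3.2(a) gives an instance of $\mathrm{MI}_d$.

To reduce (c) to (a), let $\chi(n,y)$ be given. If $r=1$, use the moment condition $\exists y\,\chi(\Lambda(1),y)$. If $r\ge2$, let $a_i=(i-1)/(d-1)$ for $1\le i\le d$, and put

$$
Q(p)=p(1-p)\prod_{1<i<d}(p-a_i)^2 .
$$

This polynomial has degree $2d-2\le r$, is nonnegative on $[0,1]$, and vanishes exactly at the $a_i$. Let $\ell_i$ be the polynomial of degree $d-1$ that is $1$ at $a_i$ and $0$ at the other $a_j$. A family has $\Lambda(Q)=0$ iff all its biases are among the $a_i$, and then $\Lambda(\ell_i)$ is the number of coins with bias $a_i$. So $\chi$ is solvable iff some family meets

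$$
\Lambda(Q)=0\ \wedge\ \exists y\,\chi(\Lambda(\ell_1),\dots,\Lambda(\ell_d),y).
$$

Apply Lemma 3.1(a). Note that the number of unnamed hypotheses is $n_1+\dots+n_d$. ∎

In particular, a decision procedure for two tosses would decide whether a polynomial equation in two unknowns has a solution in natural numbers. Sixteen tosses give undecidability, by the nine unknowns theorem. Sun's [2026] recent preprint, which uses eight unknowns, lowers this to fourteen.

Finally, we return to HP's original language.

**Lemma 5.5:** *$\mathrm{MI}_1$ is $\mathrm{NP}^{\mathrm{PP}}$-hard and in PSPACE. A solvable instance of length $s$ has a solution with $n_1\le2^{2^{\mathrm{poly}(s)}}$.*

The lower bound reads a count off one digit of a very large number, a technique used by Allender et al. [2009] for integers given by straight-line programs.

**Theorem 5.6:** *Given $O$ and $\varphi\in\mathcal L_1$, it is decidable whether $\varphi$ is $O$-satisfiable. For quantifier-free $\varphi$ the problem is in PSPACE. It is $\mathrm{NP}^{\mathrm{PP}}$-hard even for linear $\varphi$ and $O=\{H,T\}$.*

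**Proof:** The first moments of $N$ vectors in $\Delta_O$ are exactly the vectors $m\ge0$ with $\sum_om_{\langle o\rangle}=N$; for $N>0$, take $N$ copies of $m/N$. Together with Lemma 3.2(a), this gives a formula about the reals with one free variable $N$, which has a solution in $\mathbb N$ iff $\varphi$ is $O$-satisfiable. By quantifier elimination, it defines a computable finite union of points and intervals with algebraic or infinite endpoints. We can check whether this set contains a natural number. If $\varphi$ is quantifier-free, the formula is an instance of $\mathrm{MI}_1$. The two complexity bounds now follow from Lemma 5.5 and Theorem 5.4. ∎

Since $\mathrm{NP}^{\mathrm{PP}}$ contains the polynomial hierarchy [Toda 1991], the linear problem lies outside that hierarchy unless the hierarchy collapses. There are also unconditional bounds on the size of models.

**Corollary 5.7:** *There are $\{H,T\}$-satisfiable linear formulas of length polynomial in $s$ that require at least $2^{2^s}$ hypotheses, in $\mathcal L_1$, and at least $2^{2^{2^s}}$ hypotheses, in $\mathcal L_2$. For $\{H,T\}$-satisfiable quantifier-free $\varphi\in\mathcal L_1$, $2^{2^{\mathrm{poly}(|\varphi|)}}$ hypotheses always suffice.*

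**Proof:** The upper bound follows from Lemmas 3.2(a) and 5.5 and the preceding proof. The number $E=2^{2^s}$ is definable by $s$ squarings. For $\mathcal L_1$, apply the reduction of Theorem 5.4 to $n_1=E$. For $\mathcal L_2$, apply it to
$$n_1^2-2(2En_2)^2=1\ \wedge\ n_2\ge1 .$$
The positive solutions of Pell's equation $x^2-2y^2=1$ are given by $x_j+y_j\sqrt2=(3+2\sqrt2)^j$ for $j\ge1$. Here $x_j$ is odd, $y_{2j}=2x_jy_j$, and $y_j\equiv2\pmod4$ for odd $j$. So $2E$ divides $y_j$ iff $E$ divides $j$. The instance is therefore solvable, and every solution has $n_1\ge3^E$. ∎

## 6 Conclusion

Normalizing likelihoods makes a weight of evidence depend on every hypothesis, including those that a formula does not mention. This dependence lets the logic express integrality. As a result, no recursive axiom system captures exactly the laws of two rolls of a die that hold for all finite sets of hypotheses. Leaving the observations unlisted as well postpones the failure by exactly one observation.

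Two questions remain. We have not settled decidability for two observations drawn from a list of between two and five. For a coin, Theorem 5.4 shows that this is the problem of integer points in planar semialgebraic sets. We have also not closed the gap between $\mathrm{NP}^{\mathrm{PP}}$ and PSPACE in Theorem 5.6, which amounts to determining the complexity of $\mathrm{MI}_1$.

## Appendix A: Proofs

An *unnormalized world* over $O$ is like a world, except that the $\mu_h$ are arbitrary vectors in $\mathbb R_+^O$. Terms are still evaluated by (1). Multiplying all the $\mu_h$ by one positive constant changes no term. Choosing the constant so that each $\mu_h$ sums to at most $1/2$, and giving the remaining probability to one new observation, we get a genuine world where the same formulas over $O$ hold. We call this *normalizing*.

We also use Carathéodory's theorem for cones: a nonnegative combination of vectors in $\mathbb R^D$ is a nonnegative combination of at most $D$ of them.

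### Proof of Lemma 3.1

*A normal form.* We first construct a system $S$ whose unknowns range over $[0,1]$ and include one unknown $u_\sigma$ for each $\sigma$. It consists of linear constraints and *product equations* $z=xy$, and for every $m\ge0$,

$$
\psi(m)\text{ holds iff }S\text{ has a solution with }u_\sigma=\frac1{1+k^{|\sigma|}m_\sigma}\text{ for all }\sigma.
\tag{2}
$$

Add the equations $u_\sigma(1+k^{|\sigma|}m_\sigma)=1$ to $\psi$, and treat the $m_\sigma$ as further unknowns. Eliminate negations. Replace $p\ge0$ by $p=t^2$ and $p>0$ by $pt^2=1$, with $t$ new each time. Replace disjunctions of equations by products and conjunctions by sums of squares, naming each subterm by a new unknown. Write each unknown other than the $u_\sigma$ as a difference of two nonnegative ones, again naming subterms. This gives polynomially many linear equations and product equations in nonnegative unknowns.

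Now introduce an unknown $e>0$, and replace each unknown $y$ by an unknown $\hat y$ standing for $ey$. In linear equations, multiply the constant term by $e$. Replace $z=xy$ by $z'=\hat x\hat y$ and $z'=e\hat z$, with $z'$ new. Retain $u_\sigma$, with the equation $\hat u_\sigma=eu_\sigma$. Taking $e$ small puts all values in $[0,1]$, so (2) holds.

Let $S^+$ be $S$ together with new unknowns $a_\sigma,b_\sigma$ and the product equations $b_\sigma=u_\sigma a_\sigma$.

*The formula.* We name a hypothesis $g$, a hypothesis $g_o$ for each $o\in O$, a hypothesis $h_v$ for each unknown $v$, and possibly others introduced below. Let $K$ be the total number of named hypotheses, and let $\kappa$ be the conjunction of their negations. Each unknown $v$ is represented by a linear term $[v]$, specified below. The formula $\varphi$ asserts:

1. $\mathrm{we}(o,g)>0$, $\ \mathrm{we}(o,g_o)=k\,\mathrm{we}(o,g)$, and $\mathrm{we}(o',g_o)=0$, for all distinct $o,o'\in O$;
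2. $0\le[v]\le1$ for each $v$, and the linear constraints of $S^+$ with $[v]$ in place of $v$;
3. $[a_\sigma]=\mathrm{we}(\sigma,g\vee\kappa)$ and $[b_\sigma]=\mathrm{we}(\sigma,g)$, for all $\sigma$;
4. further linear conjuncts, given below, that force $[z]=[x][y]$ for each product equation $z=xy$.

*From a model to a family.* Suppose that $\varphi$ holds at a world with $\Phi_o\supseteq O$. By item 1, $\mu_g(o)>0$ for all $o\in O$. For each unnamed $h$, put $x_h(o)=\mu_h(o)/(k\mu_g(o))$, and let $m$ be the moments of this family. The values $[v]$ solve $S^+$ and $[a_\sigma]>0$, so

$$
[u_\sigma]=\frac{[b_\sigma]}{[a_\sigma]}=\frac{\mu_g(\sigma)}{\mu_g(\sigma)+\sum_{h\text{ unnamed}}\mu_h(\sigma)}=\frac1{1+k^{|\sigma|}m_\sigma}.
$$

By (2), the family meets $\psi$. If $\Phi_o=O$, then item 1 gives $\mu_{g_o}(o)=1$ and hence $\mu_g(o)=1/k$. In that case $x_h=\mu_h\in\Delta_O$.

*From a family to a model.* Given a family meeting $\psi$, fix a solution of $S$ as in (2). Use the vectors of the family as the likelihoods of $N$ unnamed hypotheses. Let $\mu_g$ be uniform on $O$, and let $\mu_{g_o}$ be concentrated on $o$. Let $g$ be true, and let every actual observation be $o_1$. Whatever the remaining likelihoods are,

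$$
\mathrm{we}(\sigma,g)=u_\sigma\,\mathrm{we}(\sigma,g\vee\kappa).
\tag{3}
$$

The remaining hypotheses will receive vectors in $\Delta_O$. In case (a) we thus obtain a world over $O$. In case (b) we obtain an unnormalized world, which we normalize. It remains to specify $[v]$, item 4, and the rest of the model. We give two constructions.

*The general construction.* This builds on the observation that updating imposes nonlinear constraints on the models of linear formulas [Halpern and Pucella 2006, footnote 6]. Put $[v]=K\Pr^0(h_v)$, and assert that the first observation is $o_1$. For each product equation $z=xy$, name four new hypotheses $A,B,C,D$ and assert

$$
K\Pr\nolimits^0(A)=1,\quad K\Pr\nolimits^0(B)=[x],\quad K\Pr\nolimits^0(C)=[y],\quad K\Pr\nolimits^0(D)=[z],
$$
$$
\mathrm{we}(o_1,A)=\mathrm{we}(o_1,C),\qquad \mathrm{we}(o_1,B)=\mathrm{we}(o_1,D)>0,
$$
$$
\Pr\nolimits^1(A)=\Pr\nolimits^1(B),\qquad\Pr\nolimits^1(C)=\Pr\nolimits^1(D).
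$$

In any model, write $p=\mu_A(o_1)=\mu_C(o_1)$ and $q=\mu_B(o_1)=\mu_D(o_1)>0$. The last line says that $p=[x]q$ and $[y]p=[z]q$. So $[z]=[x][y]$.

To complete the model, take $q=1$, take $p$ to be the value of $x$, and put the leftover likelihood on $o_2$. Concentrate each $\mu_{h_v}$ on $o_2$. The first factor $x$ of a product equation is always an unknown of $S$, so this fixes all likelihoods. Now define $a_\sigma$ and $b_\sigma$ by item 3. By (3), we have a solution of $S^+$. Give each $h_v$ and each $A,B,C,D$ the prescribed prior, which is at most $1/K$, and give the positive remainder to $g$. Then $\varphi$ holds.

*The construction of a weight system.* Assume the additional hypotheses of the lemma. Extend $S^+$ by an unknown $\iota$ with the equation $\iota=1$. For each product equation $z=xy$, add two *midpoint* unknowns $s,t$ with $2s=x+y$ and $2t=z+\iota$. Put

$$
[v]=K\,\mathrm{we}(\langle o_1,o_2\rangle,h_v),\qquad \mathrm{sq}(v)=\mathrm{we}(\langle o_1,o_1\rangle,h_v).
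$$

Assert $\mathrm{we}(o_2,h_v)=\mathrm{we}(o_2,h_\iota)$ for all $v$. For each product equation, assert

$$
4\,\mathrm{sq}(s)-\mathrm{sq}(x)-\mathrm{sq}(y)=4\,\mathrm{sq}(t)-\mathrm{sq}(z)-\mathrm{sq}(\iota).
\tag{4}
$$

The other conjuncts make the numbers $\mu_{h_v}(o_2)$ equal, and they are positive because $[\iota]=1$. So $\mu_{h_v}(o_1)=c[v]$ and $\mathrm{sq}(v)=c'[v]^2$, for some $c,c'>0$ independent of $v$. Given the midpoint equations, (4) is then equivalent to $2[x][y]=2[z]$.

To complete the model, give $g$ prior $1$, and let $a=(a_\sigma)$ be any vector with entries in $[0,1]$. Put $b_\sigma=u_\sigma a_\sigma$, and compute the midpoints. Every unknown $v$ now has a value $\bar v\in[0,1]$, and these values solve $S^+$. Their sum $V$ is at most $K-1$. Define

$$
c=\frac2{k^2(K-V)}\le\frac29,\qquad
\mu_{h_v}=\bigl(c\bar v,\ \tfrac12,\ \tfrac12-c\bar v,\ 0,\dots,0\bigr).
$$

The sequence $\langle o_1,o_2\rangle$ has likelihood $0$ under each $g_o$. It also has likelihood $0$ under each unnamed hypothesis, since $m_{\langle o_1,o_2\rangle}=0$. So its total likelihood is $k^{-2}+cV/2=cK/2$, which gives $[v]=\bar v$ for all $v$. Thus items 1, 2, and 4 hold for every choice of $a$.

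The map that sends $a$ to the resulting vector of weights $\mathrm{we}(\sigma,g\vee\kappa)$ takes a closed cube into itself. It is continuous, since $g$ contributes at least $k^{-r}$ to each denominator. By Brouwer's theorem, it has a fixed point. At that point item 3 holds as well, by (3). ∎

### Proof of Lemma 3.2

In case (a), let $X=\Delta_O$. In case (b), let $O$ consist of the observations in $\varphi$ and $r$ new ones, and let $X=\mathbb R_+^O$. Then $\varphi$ is freely satisfiable iff it holds at an unnormalized world over $O$. In one direction, normalize. In the other, discard the observations that are neither mentioned nor actually made. Then rename, and pad with observations that have likelihood $1$ under every hypothesis. (This step leaves $\Phi_h$ unchanged, so with Tarski's theorem it also justifies the first row of the table.) In both cases, then, we seek a model with likelihood vectors in $X$.

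Given such a model, apply Carathéodory's theorem to

$$
\sum_{h\text{ unnamed}}\pi(h)\,\bigl(1,\mu_h(\tau_1),\dots,\mu_h(\tau_r)\bigr)\in\mathbb R^{r+1}.
$$

We can move the prior mass of the unnamed hypotheses onto at most $r+1$ of them without changing this vector. A hypothesis formula in $\varphi$ holds of all unnamed hypotheses or of none, so no term of $\varphi$ changes value. Call a hypothesis *explicit* if it is named, is true, or now has positive prior. At most $r+2$ unnamed hypotheses are explicit.

Let $m$ be the moments of the likelihood vectors of the nonexplicit hypotheses. These hypotheses do not affect the terms $\Pr^t(\rho)$. They add $m_\sigma$ to the denominator of $\mathrm{we}(\sigma,\rho)$, and also to its numerator if $\rho$ holds of unnamed hypotheses.

Take $\theta(m)$ to be a disjunction over the number of explicit unnamed hypotheses, the choice of the true hypothesis, and $\tau\in O^r$. Each disjunct asserts that there are vectors in $X$ and a prior for the explicit hypotheses, and values for the basic terms of $\varphi$, such that:

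- every observation has positive total likelihood;
- the values satisfy (1), with the contributions $m_\sigma$ just described and with positive denominators;
- $\varphi$ holds with these values.

For fixed $r$, this formula has polynomial size. We have shown that a model yields a family meeting $\theta$. Conversely, a family meeting $\theta$ yields a model, by adding its vectors to the explicit hypotheses with prior $0$. ∎

### Proof of Lemma 5.1

Suppose that $a>0$ and $a^2\ge b>0$, and choose $n\ge a^2/b$. On the simplex $\{t\in\mathbb R_+^n:\sum_lt_l=a\}$, the function $\sum_lt_l^2$ takes the values $a^2/n$ and $a^2$, and hence the value $b$. The corresponding family $t_1v,\dots,t_nv$ has moments $(av,bvv^{\mathsf T})$. Taking the union of such families proves the "if" direction.

For the converse, let $x_1,\dots,x_N$ be given. Put $z_j=(x_j,x_jx_j^{\mathsf T})\in\mathbb R^D$, where $D=k+k^2$. We apply Carathéodory's theorem three times.

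First, choose $\lambda\ge0$ with $\sum_j\lambda_jz_j=\sum_jz_j$ whose support $J$ has size at most $D$.

Second, let $V$ be the span of the $x_j$ with $j\notin J$, and let $K_0$ index a basis of $V$ among them. Apply the theorem to the sum of the $x_j$ with $j\notin J\cup K_0$. This gives a set $K\supseteq K_0$, disjoint from $J$ and of size at most $2k$, and numbers $e_j>0$ with

$$
\sum_{j\in K}e_jx_j=\frac12\sum_{j\notin J}x_j .
$$

Third, apply the theorem to $\sum_{j\notin K}z_j$. This gives $\lambda'\ge0$ with $\sum_j\lambda'_jz_j=\sum_jz_j$, such that $\lambda'$ equals $1$ on $K$ and has at most $D$ other nonzero entries.

For $0<\delta<1$, let $b=(1-\delta)\lambda+\delta\lambda'$. Its support $I$ contains $J\cup K$ and has size at most $2D+2k=L$. We have $\sum_jb_jx_j=m$ and $\sum_jb_jx_jx_j^{\mathsf T}=M$. Put

$$
a_j=\frac{1+b_j}2\quad(j\in J),\qquad a_j=\sqrt{b_j}\quad\bigl(j\in I\setminus(J\cup K)\bigr).
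$$

In both cases $a_j^2\ge b_j$. Since $m=\sum_{j=1}^N\frac{1+b_j}2x_j$, we get

$$
m-\sum_{j\in I\setminus K}a_jx_j=\sum_{j\in K}e_jx_j+w_\delta,
\qquad
w_\delta=\sum_{j\notin J}\frac{b_j}2x_j-\sum_{j\in I\setminus(J\cup K)}\sqrt{b_j}\,x_j .
$$

The vector $w_\delta$ lies in $V$. It tends to $0$ with $\delta$, because $b_j=\delta\lambda'_j$ outside $J$. Expanding it in the basis indexed by $K_0$, we obtain coefficients $a_j$ for $j\in K$ such that $m=\sum_{j\in I}a_jx_j$ and $a_j\to e_j>0$ as $\delta\to0$. Since $b_j=\delta$ on $K$, for small $\delta$ we have $a_j>0$ and $a_j^2\ge b_j$ there too. Pad with zero vectors to get exactly $L$ terms. ∎

### Proof of Lemma 5.3

Write $P_s(q)=\sum_jq_j^s$. For $R>0$, let $q$ minimize

$$
G(q)=P_{r+1}(q)+R\sum_{s=1}^r\bigl(P_s(q)-P_s(p)\bigr)^2
$$

over $[0,1]^N$. Since $G(q)\le G(p)\le N$, the sum of squares is at most $N/R$. So any limit point of these minimizers as $R\to\infty$ has the required power sums. The tuples with the required pattern of repetitions form a closed set. It therefore suffices to show that each minimizer has that pattern.

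At a minimizer, $\partial G/\partial q_j=f(q_j)$, where

$$
f(t)=(r+1)t^r+2R\sum_{s=1}^rs\bigl(P_s(q)-P_s(p)\bigr)t^{s-1}.
$$

Thus $f(a)=0$ for every coordinate value $a\in(0,1)$. Similarly, $f(0)\ge0$ if the value $0$ occurs, and $f(1)\le0$ if the value $1$ occurs. If $q_i=q_j=a\in(0,1)$ with $i\ne j$, move these coordinates to $a+\varepsilon$ and $a-\varepsilon$. Each $P_s$ has derivative $0$ at $\varepsilon=0$, so the second derivative of $G$ there is $2f'(a)$. Hence $f'(a)\ge0$.

Let $a_1<\dots<a_b$ be the coordinate values that are endpoints of $[0,1]$ or occur at least twice. The other coordinates are distinct roots of $f$, so there are at most $r$ of them. We must show that $2b-2\le r$.

Suppose not. Then $b\ge2$, and

$$
U(t)=(t-a_1)(t-a_b)\prod_{1<i<b}(t-a_i)^2
$$

has larger degree than $f$. Since $f$ vanishes at the double roots of $U$, we can write

$$
\frac{f(t)}{U(t)}=\sum_{i=1}^b\frac{c_i}{t-a_i}.
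$$

Here $c_1$ is a negative multiple of $f(a_1)\ge0$, and $c_b$ is a positive multiple of $f(a_b)\le0$. For $1<i<b$, $c_i$ is a negative multiple of $f'(a_i)\ge0$. So every $c_i\le0$, and $f(t)\le0$ for all $t>1$. This is impossible, since $f$ has a positive leading coefficient. ∎

### Proof of Lemma 5.5

*Upper bounds.* We use two published results. First, one block of real quantifiers can be eliminated in polynomial parallel time, and hence in polynomial space. The output has singly exponential size, degrees, and coefficient lengths [Renegar 1992]. Second, all roots of an integer polynomial can be approximated to a specified precision in NC, and hence in polylogarithmic space [Neff 1994].

Eliminate the real unknowns to obtain a Boolean combination $\chi'(n)$ of univariate polynomial inequalities. If its least natural solution $n$ is not $0$, then $\chi'(n-1)$ is false. So some nonzero polynomial in $\chi'$ has a root in $[n-1,n]$. Cauchy's bound on roots gives $n\le2^{2^{\mathrm{poly}(s)}}$.

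To decide solvability, approximate all roots to within $1$. Then test $\chi'$ at $0$ and at each natural number within $2$ of an approximation. This takes space polylogarithmic in the length of $\chi'$. Recomputing the bits of $\chi'$ as they are needed, we use polynomial space in all.

*Lower bound.* Let $Y\in\mathrm{NP}^{\mathrm{PP}}$. On input $u$, guess an accepting computation of the oracle machine, together with the exact number of accepting paths behind each oracle answer. The true counts and the guessed counts are all less than some $2^\ell$, with $\ell$ polynomial. Regard each of the two lists as the digits of one number in base $2^\ell$. Since $\#\mathrm P$ is closed under such weighted sums, all guesses are correct iff one $\#\mathrm P$ function takes one specified value. The standard reductions from circuit satisfiability to subset sum can be made to preserve the number of solutions.

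It follows that there is an NP relation between inputs $u$ and tuples $(c_1,\dots,c_t,T,Q)$ of natural numbers, with $Q\le2^t$, such that $u\in Y$ iff some tuple related to $u$ satisfies

$$
\#\Bigl\{I\subseteq\{1,\dots,t\}:\sum_{i\in I}c_i=T\Bigr\}=Q .
\tag{5}
$$

By padding with items of size $T+1$ and with leading zeros, we may assume that $t$ and the bit lengths are fixed polynomials in $|u|$. By the Cook–Levin theorem, the relation is expressed by an existential formula of polynomial size, whose real unknowns are constrained to be $0$ or $1$.

Let $B=2^{t+1}$. Define the numbers $B^{2^j}$ by repeated squaring. If $c$ has bits $\gamma_j$, then

$$
B^c=\prod_j\bigl(1+\gamma_j(B^{2^j}-1)\bigr).
$$

So polynomially many real equations define $B^T$ and $Z=\prod_{i=1}^t(1+B^{c_i})$. No sum is attained by more than $2^t<B$ subsets. Hence the left side of (5) is the digit of $Z$ in position $T$, in base $B$. That digit is $Q$ iff there is an $n\in\mathbb N$ with

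$$
B^T(Bn+Q)\le Z<B^T(Bn+Q+1).
$$

This $n$ is the only integer unknown. ∎
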